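\documentclass[11pt, a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage[breaklinks]{hyperref}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dv}{div}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
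\numberwithin{equation}{section}

\begin{document}

\title[Clusters and webs in the Hegselmann-Krause dynamics]
{The Hegselmann-Krause dynamics typically form clusters on round spheres, but have stable webs on most closed analytic surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Hegselmann-Krause dynamics on Riemannian manifolds, with averages taken in the tangent space. On a round sphere of dimension at least two we prove that, for all but countably many confidence radii, almost every initial configuration converges to separated clusters. On the circle this is false. We then find all closed real analytic surfaces on which, for small radii, every stable frozen configuration consists of separated clusters. They are the spheres whose area measure is stationary for a M\"obius diffusion with non-isometric noise. These form a finite-dimensional family, which contains non-round spheres but no non-round ellipsoid of revolution.
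\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

In the bounded confidence model of Hegselmann and Krause \cite{HK}, henceforth the HK-model, each of $n$ agents holds an opinion in $\R^d$. At every time step, all agents simultaneously move to the average of the opinions which lie within a fixed distance $r$ of their own. The basic theorem about the model is that it produces clusters. After a number of steps which is polynomial in $n$ and $d$ nothing moves any more, and any two agents then either agree or are out of each other's range \cite{BBCN}.

Hegarty, Martinsson and Wedin \cite{HMW} observed that this picture breaks down when opinions lie on a circle. The agents can form a ring, in which nobody moves although everybody is being pulled by neighbours with different opinions, and such a ring can attract all nearby configurations. They proved that the dynamics nevertheless converge (see also \cite{CFN}), and asked about more general spaces. Our subject is the question which their rings raise: \emph{on which spaces does bounded confidence lead to clusters?}

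Let $(M,g)$ be a closed, connected, real analytic Riemannian manifold with distance function $\delta$, and let $r>0$ be less than its injectivity radius. A \emph{configuration} is a point $\bx=(x_1,\dots,x_n)\in M^n$. The \emph{HK-update rule} moves agent $i$ to $\exp_{x_i}\Delta_i$, where
\begin{equation}\label{eq:update}
\Delta_i=\frac{1}{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\log_{x_i}x_j,
\qquad \mathcal N_i=\{j:\delta(x_i,x_j)\le r\}.
\end{equation}
Thus each agent takes the ordinary average in normal coordinates centred at its own position, as is usual in Riemannian consensus algorithms \cite{TAV}. On the circle this is the rule of \cite{HMW}. We write $\bx(t)$ for the configuration after $t$ updates.

\begin{definition}\label{def:web}
A configuration is \emph{frozen} if the update rule fixes it. It is \emph{clustered} if, for all $i$ and $j$, either $x_i=x_j$ or $\delta(x_i,x_j)>r$. A \emph{web} is a frozen configuration which is not clustered. A frozen configuration $\bx$ is \emph{stable} if, for every neighbourhood $U$ of $\bx$, all trajectories starting sufficiently close to $\bx$ stay in $U$ forever.
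\end{definition}

In the settings which we consider, convergence follows from the energy method and the \L ojasiewicz inequality (Proposition \ref{prop:conv}). The difficulty is to identify the limits. Webs exist on every round sphere $\Sp^d$, since one can place a ring on a great circle. Our first main result says that only the circle lets them be seen.

\begin{theorem}\label{thm:sphere}
Let $M=\Sp^d$ be the unit sphere of dimension $d\ge2$. For all but countably many $r\in(0,\pi)$, for every $n$ and for Lebesgue almost every $\bx(0)\in M^n$, the sequence $\bx(t)$ converges to a clustered configuration.
\end{theorem}

The closest earlier result is that of Markdahl, Thunberg and Gon\c{c}alves \cite{MTG}, who proved almost global consensus on $\Sp^d$, $d\ge2$, for a class of continuous-time gradient flows on a fixed connected graph. Kajigaya \cite{Ka} ruled out non-constant stable discrete harmonic maps into a number of homogeneous spaces. Instability results of this kind go back to the averaging method of Lawson and Simons \cite{LS}, and that method also shows that a web on $\Sp^d$ is a saddle point of the energy. The new work lies in showing that saddles are avoided. The usual argument \cite{LSJR} needs an update map which is a local diffeomorphism. The HK-map is discontinuous, and in Euclidean space it routinely sends open sets into null sets. We show that curvature removes this degeneracy, except for isolated pairs of opinions. The proof continues the dynamics analytically to hyperbolic space and sends the agents to infinity.

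One might now guess that the circle behaves differently because it is not simply connected, or because it is not positively curved. Our second main result gives the complete answer in dimension two, and neither guess is right. Write $\mu$ for the area measure of a surface and $\Lie_V$ for the Lie derivative. By uniformisation, the conformal vector fields of any Riemannian $2$-sphere form the six-dimensional Lie algebra of the M\"obius group.

\begin{definition}\label{def:mob}
A Riemannian surface is \emph{M\"obius-stationary} if it is diffeomorphic to $\Sp^2$ and there are conformal vector fields $V_0,V_1,\dots,V_k$, with $V_1,\dots,V_k$ not all Killing, such that
\begin{equation}\label{eq:mob}
\sum_{a=1}^k\Lie_{V_a}^2\mu+\Lie_{V_0}\mu=0 .
\end{equation}
\end{definition}

Equation \eqref{eq:mob} says that area is a stationary measure for the diffusion with generator $\sum_{a\ge1}V_a^2-V_0$, which moves the sphere by random M\"obius transformations.

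\begin{theorem}\label{thm:surface}
Let $M$ be a closed, connected, real analytic Riemannian surface. There is an $r_0>0$ such that the following holds for every $r\in(0,r_0)$.
\begin{enumerate}[(i)]
\item If $M$ is M\"obius-stationary, then no web, with any number of agents, is stable.
\item Otherwise there is a stable web, for some number of agents, and every configuration sufficiently close to it converges to a web.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:examples}
Let $g_0$ be the round metric on $\Sp^2\subset\R^3$.
\begin{enumerate}[(a)]
\item Up to isometry and scaling, a surface in case (i) is determined by $27$ real parameters.
\item Case (i) holds for $e^{\ell}g_0$, for every linear function $\ell$ on $\R^3$.
\item Case (ii) holds for every ellipsoid of revolution which is not a round sphere.
\end{enumerate}
\end{corollary}

By (c), the conclusion of Theorem \ref{thm:sphere} for $d=2$ is destroyed by flattening the sphere ever so slightly. On the other hand the metrics in (b) have curvature $e^{-\ell}(1+\ell)$, which changes sign when $\ell$ is large. For non-round M\"obius-stationary spheres we prove only that there are no stable webs, and not the analogue of Theorem \ref{thm:sphere}.

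For consensus flows on a fixed graph, Markdahl \cite{Ma} obtained stable equilibria from closed geodesics of locally minimal length. That idea handles all surfaces other than spheres, but an ellipsoid has no such geodesic. The webs which we build on spheres are spread over the whole surface. They approximate the identity map, which minimises the Dirichlet energy in its homotopy class but is free to slide along the M\"obius group. The sliding can be stopped by a suitable choice of cluster sizes, and convex duality shows that \eqref{eq:mob} is the only obstruction. In the other direction, \eqref{eq:mob} lets us apply a strong maximum principle on the M\"obius group. This is in the spirit of the reading of the Lawson--Simons method through stochastic flows in \cite{ER}.

Section \ref{sect:energy} collects what we need about the energy. Theorems \ref{thm:sphere} and \ref{thm:surface} are proven in Sections \ref{sect:sphere} and \ref{sect:surface}, which are independent of one another, and Corollary \ref{cor:examples} in Section \ref{sect:examples}. We close with some open problems.

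\section{Energy, convergence and stability}\label{sect:energy}

The letters $c$ and $C$ denote positive constants whose values may change from line to line. Put $q(x,y)=\frac12\delta(x,y)^2$, so that the gradient of $q$ in $x$ is $-\log_xy$. The \emph{influence graph} $G_{\bx}$ joins distinct agents $i,j$ when $\delta(x_i,x_j)\le r$. For a graph $G$ on the agents, with $|G|$ edges, let $Q_G(\bx)=\sum_{ij\in G}q(x_i,x_j)$. Up to an affine change, the \emph{energy} used in \cite{RMF,BBCN,HMW} is the continuous function
\begin{equation}\label{eq:energy}
E(\bx)=\min_G\Big(Q_G(\bx)-\tfrac12r^2|G|\Big).
\end{equation}
The minimum is attained at $G=G_{\bx}$. Write $n_i=|\mathcal N_i|$ and $\|\bD\|^2=\sum_i|\Delta_i|^2$.

\begin{proposition}\label{prop:descent}
There is an $r_1=r_1(M)>0$, which can be taken to be $\pi$ when $M=\Sp^d$, such that for $r<r_1$ the update $\bx'$ of any configuration $\bx$ satisfies $E(\bx')\le E(\bx)-c\|\bD\|^2$.
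\end{proposition}

\begin{proof}
Let $G=G_{\bx}$. By \eqref{eq:energy} it suffices to bound $Q_G(\bx')-Q_G(\bx)$. The gradient of $Q_G$ in $x_i$ is $-n_i\Delta_i$.

On $\Sp^d$, the second variation formula shows that $s\mapsto q(\exp_xsa,\exp_ysb)$ has at every $s$ a smooth upper support function with second derivative at most $2|a|^2+2|b|^2$. Hence $q(\exp_xa,\exp_yb)\le q(x,y)+dq(a,b)+|a|^2+|b|^2$ whenever $\delta(x,y)<\pi$. Summing over the edges gives
\[
Q_G(\bx')-Q_G(\bx)\le-\sum_in_i|\Delta_i|^2+\sum_i(n_i-1)|\Delta_i|^2=-\|\bD\|^2 .
\]

For general $M$, let $\Pi$ denote parallel transport along shortest geodesics. If $r$ is small and $\delta(x,y),|a|,|b|\le r$, then Taylor's formula gives
\[
q(\exp_xa,\exp_yb)\le q(x,y)+dq(a,b)+\tfrac12|a-\Pi b|^2+Cr^2(|a|^2+|b|^2).
\]
Hence $Q_G(\bx')-Q_G(\bx)\le-S+Cr^2N$, where
\[
S=\|\bD\|^2+\tfrac12\sum_{ij\in G}|\Delta_i+\Pi\Delta_j|^2,\qquad N=\sum_in_i|\Delta_i|^2 .
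\]
Partition $M$ into the Voronoi cells of a maximal $r/2$-separated set. The agents in one cell are all adjacent, and a ball of radius $r$ meets at most $C$ cells. Let $m_i$ be the number of agents in the cell of $i$. Keeping only the edges within cells, and transporting the vectors in each cell to one point, we get $S\ge\frac12\sum_im_i|\Delta_i|^2-Cr^2N$. Now label the ends of each edge so that $m_j\le m_i$, and use
\[
|\Delta_i|^2+|\Delta_j|^2\le3|\Delta_i|^2+2|\Delta_i+\Pi\Delta_j|^2 .
\]
A given agent plays the role of $i$ for at most $Cm_i$ edges. Summing, we find $N\le C(S+r^2N)$, with $C$ depending only on $M$. So $S\ge cN$ for small $r$, and the claim follows.
\end{proof}

We assume from now on that $r<r_1$. The next proposition adapts standard arguments of \cite{AMA,AK}. The same tool was applied to Euclidean blurring mean shift in \cite{YT}.

\begin{proposition}\label{prop:conv}
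\begin{enumerate}[(a)]
\item Every trajectory converges. If $G_{\bx(t)}=G$ for infinitely many $t$, then the limit $\bx^*$ is a critical point of $Q_G$, and $E(\bx^*)=Q_G(\bx^*)-\frac12r^2|G|$.
\item A configuration is frozen and stable if and only if it is a local minimum of $E$.
\end{enumerate}
\end{proposition}

\begin{proof}
The \L ojasiewicz inequality \cite{Lo} states that if $f$ is analytic near $a$, then $|f-f(a)|^{\vartheta}\le C|\nabla f|$ near $a$, for some $\vartheta\in(0,1)$. Fix any $\bx^*$. For $\bx$ near $\bx^*$, the graph $G_{\bx}$ is one of the finitely many graphs which attain the minimum in \eqref{eq:energy} at $\bx^*$, and for each of these $Q_G$ is analytic near $\bx^*$. So on some ball $B$ about $\bx^*$ we have
\begin{equation}\label{eq:loj}
|E(\bx)-E(\bx^*)|^{\vartheta}\le C\|\bD(\bx)\| .
\end{equation}
Put $e_t=E(\bx(t))-E(\bx^*)$. If $\bx(t)\in B$ and $e_{t+1}\ge0$, then \eqref{eq:loj}, Proposition \ref{prop:descent} and the concavity of $s^{1-\vartheta}$ give
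\begin{equation}\label{eq:length}
\|\bD(\bx(t))\|\le C\big(e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\big).
\end{equation}

For (a), let $\bx^*$ be an accumulation point, so that $e_t\downarrow0$. Once the trajectory comes close enough to $\bx^*$, summing \eqref{eq:length} shows that it stays in $B$ and has finite length. Hence it converges. The other claims follow by passing to the limit along the times at which the graph is $G$.

For (b), let $\bx^*$ be a local minimum of $E$. It is then a local minimum of each $Q_G$ which attains the minimum in \eqref{eq:energy}. So $\bx^*$ is frozen and $\bD(\bx)\to0$ as $\bx\to\bx^*$. After shrinking $B$ we therefore have $e_{t+1}\ge0$ whenever $\bx(t)\in B$, and summing \eqref{eq:length} proves stability. If $\bx^*$ is not a local minimum, there are starting points arbitrarily close to it with $e_0<0$. By \eqref{eq:loj} such a trajectory loses a fixed amount of energy at each step which it spends in $B$, so it leaves $B$.
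\end{proof}

\section{Proof of Theorem \ref{thm:sphere}}\label{sect:sphere}

Since agents may merge, we work with $m$ points $x_1,\dots,x_m\in\Sp^d$ carrying positive integer weights $w_1,\dots,w_m$. Fix a graph on these points, with adjacency written $i\sim j$, and put
\begin{equation}\label{eq:weighted}
D_i=w_i+\sum_{j\sim i}w_j,\qquad v_i=\frac1{D_i}\sum_{j\sim i}w_j\log_{x_i}x_j,\qquad F_i(\bx)=\exp_{x_i}v_i .
\end{equation}
The map $F=(F_1,\dots,F_m)$ is analytic on the open set $\Omega$ where no two adjacent points are antipodal. It is the HK-update wherever the fixed graph is the true influence graph. The vector $(v_i)$ is minus the gradient of
\[
Q(\bx)=\sum_{\text{edges }ij}w_iw_j\,q(x_i,x_j)
\]
for the \emph{weighted metric}, in which the $i$-th factor has weight $w_iD_i$.

We begin with the Lawson--Simons computation, compare \cite{MTG,Ka}.

\begin{proposition}\label{prop:saddle}
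Let $d\ge2$, and let $\bx\in\Omega$ be a critical point of $Q$ at which some edge has positive length. Then $dF(\bx)$ is self-adjoint for the weighted metric and has an eigenvalue greater than $1$.
\end{proposition}

\begin{proof}
In the weighted metric $dF(\bx)=I-\Hess Q$, so we need a direction in which $\Hess Q$ is negative. Let $\delta(x,y)=\theta\in(0,\pi)$, and split tangent vectors $a,b$ at $x,y$ into components along and across the geodesic. Then
\[
\Hess q\,(a,b)=(a_\parallel-b_\parallel)^2+\frac{\theta}{\sin\theta}\Big(\cos\theta\,(|a_\perp|^2+|b_\perp|^2)-2\langle a_\perp,b_\perp\rangle\Big).
\]
Let $a$ and $b$ be the tangential projections of one vector of $\R^{d+1}$, and sum as this vector runs through an orthonormal basis. The result is
\[
2(1-\cos\theta)\Big(1-(d-1)\frac{\theta}{\sin\theta}\Big)<0 .
\]
Edges of length zero contribute zero. Summing over the edges, we see that one of these $d+1$ projected fields is a negative direction.
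\end{proof}

The next proposition is the main step. It has no Euclidean analogue, since in $\R^d$ a complete graph collapses to a point in one step.

\begin{proposition}\label{prop:jac}
If $d\ge2$, $m\ge3$ and the graph is connected, then $dF$ is invertible almost everywhere on $\Omega$.
\end{proposition}

\begin{proof}
The complement of $\Omega$ has codimension $d\ge2$, so $\Omega$ is connected. By analyticity it is enough to derive a contradiction from the assumption that $dF$ is singular everywhere.

\emph{Step 1: Passage to hyperbolic space.} On the sphere,
\[
\log_xy=\frac{\theta}{\sin\theta}(y-x\cos\theta)\ \text{ with }\cos\theta=x\cdot y,\qquad \exp_xv=x\cos|v|+v\,\frac{\sin|v|}{|v|}.
\]
The coefficients are holomorphic functions of $x\cdot y$ near $1$ and of $v\cdot v$. So $F$ extends holomorphically to a neighbourhood of $(o,\dots,o)$, where $o=(1,0,\dots,0)$, in the $m$-th power of the complex quadric $\zeta_0^2+\dots+\zeta_d^2=1$. The Jacobian of the extension vanishes identically. Hyperbolic space $\mathbb H^d$ is another real form of this quadric, given by $\zeta_0>0$ and $\zeta_1,\dots,\zeta_d$ imaginary, and on it the same formulas give the hyperbolic logarithm and exponential. Hence the map defined by \eqref{eq:weighted} on $(\mathbb H^d)^m$, which is analytic on that whole space, is also singular everywhere. We work with this map for the rest of the proof.

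\emph{Step 2: Choice of a configuration.} Write $\bz=F(\bx)$ and $p_i=\log_{z_i}x_i$, so that $|p_i|=|v_i|$. We claim that on some non-empty open set of configurations all $p_i$ are non-zero and, whenever $i\sim j$:
\begin{enumerate}[(A)]
\item the complete geodesic through $x_i,z_i$ shares no ideal endpoint with that through $x_j,z_j$;
\item $w_i|p_i|\ne w_j|p_j|$;
\item the vectors $(\partial F_i/\partial x_i)\,v_i$ and $(\partial F_i/\partial x_j)\,v_j$ are linearly independent.
\end{enumerate}
Take $x_i=\exp_o(\epsilon y_i)$. As $\epsilon\to0$ we have $v_i/\epsilon\to l_i:=D_i^{-1}\sum_{j\sim i}w_j(y_j-y_i)$, and the two derivatives in (C) tend to positive multiples of the identity. The coefficients of $l_i$ are proportional to the $i$-th row of the Laplacian with edge weights $w_iw_j$. Any $m-1\ge2$ rows of this matrix are independent, so the pair $(l_i,l_j)$ takes all values in $\R^d\times\R^d$. For generic $\by$, therefore, $l_i$ and $l_j$ are independent and $w_i|l_i|\ne w_j|l_j|$ for all $i\ne j$. The open conditions (A)--(C) then hold for small $\epsilon$. The rank of $dF$ is maximal on a dense open set, so we can fix an $\bx$ which satisfies (A)--(C) and near which the rank is constant.

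\emph{Step 3: The fibre contains a line.} This step is a Riemannian form of the classical fact that a gradient map of constant rank has flat fibres \cite{HN}. Near $\bx$, the map $F$ is a submersion with connected fibres onto a submanifold $Y$ of positive codimension. Let
\[
L(\bx,\bz)=\sum_iw_iD_i\,q(x_i,z_i)-Q(\bx).
\]
The equation $\bz=F(\bx)$ says exactly that $\partial_{\bx}L=0$. So the differential of $\bx\mapsto L(\bx,F(\bx))$ is $-\langle p,dF(\cdot)\rangle$, in the weighted metric. This function is therefore constant on fibres. Writing it as $\psi\circ F$, we find that $\langle p,\cdot\rangle=-d\psi$ on $T_{\bz}Y$. Thus $\log_{\bz}$ embeds the fibre over $\bz$ into a translate of $(T_{\bz}Y)^\perp$. The dimensions agree, so the image is open in that translate. Choose $\xi\ne0$ in $(T_{\bz}Y)^\perp$ and put $x_i(\tau)=\exp_{z_i}(p_i+\tau\xi_i)$. Then $F(\bx(\tau))=\bz$ for small $\tau$, and by analyticity for all real $\tau$. In other words,
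\begin{equation}\label{eq:line}
D_i\log_{x_i(\tau)}z_i=\sum_{j\sim i}w_j\log_{x_i(\tau)}x_j(\tau)\qquad\text{for all }i\text{ and all }\tau\in\R.
\end{equation}

\emph{Step 4: Letting $\tau\to+\infty$.} We use the hyperboloid model, with Lorentz form $[x,y]=\cosh\delta(x,y)$. Let $U=\{i:\xi_i\ne0\}$. For $i\in U$ and large $\tau$, put
\[
s_i=|p_i+\tau\xi_i|,\qquad a_i^{\pm}=z_i\pm\frac{p_i+\tau\xi_i}{s_i},\qquad\text{so that}\quad x_i(\tau)=\tfrac12\big(e^{s_i}a_i^++e^{-s_i}a_i^-\big).
\]
The $a_i^\pm$ are bounded null vectors. For $j\notin U$ the point $x_j$ does not move, and we set $s_j=0$. For $i\in U$ and $j\sim i$, let $A_{ij}=\frac12[a_i^+,a_j^+]$ if $j\in U$, and $A_{ij}=[a_i^+,x_j]$ otherwise. This is a non-negative algebraic function of $\tau$, given for large $\tau$ by a convergent power series in $1/\tau$. It is not identically zero. For $j\notin U$ this is clear. For $j\in U$ it follows from (A), because analytic continuation along the real axis to $\tau=0$ takes $a_i^+$ to one of $z_i\pm p_i/|p_i|$, and likewise for $j$. Hence $\tau^{-C}\le A_{ij}\le C$ for large $\tau$.

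Let $\theta_{ij}=\delta(x_i(\tau),x_j(\tau))$, and let $\nu_i=\frac12(e^{s_i}a_i^+-e^{-s_i}a_i^-)$ be the unit vector at $x_i(\tau)$ which points away from $z_i$. Both $2\cosh\theta_{ij}$ and $2[\nu_i,x_j(\tau)]$ are of the form $e^{s_i+s_j}A_{ij}(1+O(e^{-c\tau}))$. The component of $\log_{x_i(\tau)}x_j(\tau)$ along $-\nu_i$ is therefore
\[
\theta_{ij}\,\frac{[\nu_i,x_j(\tau)]}{\sinh\theta_{ij}}=s_i+s_j+\log A_{ij}+O(e^{-c\tau}).
\]
Taking this component of \eqref{eq:line}, we obtain
\begin{equation}\label{eq:radial}
w_is_i-\sum_{j\sim i}w_js_j=\log A_i+O(e^{-c\tau})\quad(i\in U),\qquad\text{where } A_i=\prod_{j\sim i}A_{ij}^{w_j}.
\end{equation}
Dividing by $\tau$ gives $w_i|\xi_i|=\sum_{j\sim i}w_j|\xi_j|$ for every $i\in U$. Fix $i\in U$. It has a neighbour $j\in U$, and $w_i|\xi_i|\ge w_j|\xi_j|\ge w_i|\xi_i|$. So equality holds, and $j$ is the only neighbour of $i$ in $U$.

The left side of \eqref{eq:radial} is now $h=w_is_i-w_js_j$, a convergent power series in $1/\tau$. Then $e^h-A_i$ is such a series as well, and it is exponentially small, so it vanishes. Since the exponential of a non-constant algebraic function is transcendental, $h$ is constant. If $h=0$, then the polynomials $w_i^2s_i^2$ and $w_j^2s_j^2$ coincide, and their values at $\tau=0$ contradict (B). If $h\ne0$, then $w_is_i+w_js_j=(w_i^2s_i^2-w_j^2s_j^2)/h$ is a polynomial, hence so are $s_i$ and $s_j$ for large $\tau$. This forces $\xi_i$ to be parallel to $p_i$ and $\xi_j$ to $p_j$. So at $\tau=0$ the velocities of $x_i$ and $x_j$ are non-zero multiples of $v_i$ and $v_j$, while the other neighbours of $i$ are at rest. As $F_i(\bx(\tau))$ is constant, this contradicts (C).
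\end{proof}

It remains to deal with the discontinuities of the update rule.

\begin{proposition}\label{prop:border}
Fix $n$. For all but countably many $r\in(0,\pi)$, almost every trajectory has a limit in which no two agents are at distance exactly $r$.
\end{proposition}

\begin{proof}
By the \L ojasiewicz inequality, an analytic function is locally constant on its critical set. So the functions $Q_G$, on their domains of analyticity, have only countably many critical values. If $G$ and $G'$ both occur infinitely often along a trajectory, then by Proposition \ref{prop:conv}(a) the number $\frac12r^2(|G|-|G'|)$ is a difference of two such values. After discarding countably many $r$, we may thus assume that $|G_{\bx(t)}|$ is eventually constant along every trajectory.

Fix integers $T$ and $K$, graphs $G_0,\dots,G_{T-1}$ and a pair of agents. Let $B_r$ be the Borel set of initial configurations for which, with radius $r$, the first $T$ influence graphs are the given ones, all later ones have $K$ edges, and the given pair has limiting distance $r$. The influence graphs of one configuration for two radii are nested, so they are equal if they have the same number of edges. By induction on $t$, a point of $B_r\cap B_{r'}$ therefore has the same trajectory for both radii, whence $r=r'$. Being disjoint, only countably many of the sets $B_r$ have positive measure. There are countably many choices of the fixed data, so we are done.
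\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
Take $r$ outside the exceptional sets of Proposition \ref{prop:border} for all $n$. For almost every trajectory the influence graph is then eventually equal to that of the limit, and the limit is frozen. There are countably many eventually constant sequences of graphs. Fix one, $(G_t)$, and let $B$ be the set of initial configurations which produce this sequence and converge to a web with the final graph. We must show that $B$ is null.

Start with $n$ points of weight one. Whenever a component of the current graph consists of exactly two weighted points, both move to their weighted midpoint, and from then on we treat them as one point and add their weights. These mergers depend only on $(G_t)$. Each step is now an analytic map between open subsets of powers of $\Sp^d$, and is a product over the components of the graph. A factor is either the identity, or a weighted midpoint map, which is a submersion because it commutes with rotations, or a map covered by Proposition \ref{prop:jac}. So each step is a submersion almost everywhere, and preimages of null sets are null.

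From some time on the steps are given by one map $F$. The limits $\by$ of the trajectories from $B$ satisfy the hypotheses of Proposition \ref{prop:saddle}. In normal coordinates at such a $\by$, split vectors as $u=u^++u^0$, according to whether the eigenvalues of $dF(\by)$ have modulus greater than $1$ or not. Take a small closed ball $B_{\by}$ about $\by$. If the difference $u$ of two points of $B_{\by}$ satisfies $|u^+|\ge|u^0|$, then the difference of their images satisfies the same inequality, and $|u^+|$ grows by at least a fixed factor greater than $1$. So two distinct points whose orbits remain in $B_{\by}$ cannot have $u^0=0$. By Fubini's theorem the set $Z_{\by}$ of points whose orbits remain in $B_{\by}$ is null. The interiors of countably many of the balls $B_{\by}$ cover all the limits, and every trajectory from $B$ eventually enters one of the corresponding sets $Z_{\by}$. Hence $B$ is null.
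\end{proof}

\section{Proof of Theorem \ref{thm:surface}}\label{sect:surface}

By Proposition \ref{prop:conv}(b), we have to decide whether a web can be a local minimum of $E$. A conformal map $\varphi$ of a surface multiplies $g$ and $\mu$ by the same function. In particular, for a conformal vector field $V$,
\begin{equation}\label{eq:same}
\Lie_Vg=(\dv V)\,g,\qquad\Lie_V^2g=\frac{\Lie_V^2\mu}{\mu}\,g .
\end{equation}
We write $e^{tV}$ for the flow of $V$.

\begin{proposition}\label{prop:notone}
The fields $V_0,\dots,V_k$ in Definition \ref{def:mob} cannot all be real multiples of a single field.
\end{proposition}

\begin{proof}
Otherwise $\Lie_V^2\mu+b\,\Lie_V\mu=0$ for some $b\in\R$ and some conformal $V$ which is not Killing. Solving this linear equation along the flow gives $(e^{tV})^*\mu=\mu+\big(\int_0^te^{-bs}ds\big)\Lie_V\mu$. The integral is unbounded for $t\in\R$, and $\Lie_V\mu$ takes both signs, being non-zero with total mass zero. This contradicts the positivity of $(e^{tV})^*\mu$.
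\end{proof}

We will use the strong maximum principle in the following form \cite{Bo,SV}. Let $X_0,\dots,X_k$ be smooth vector fields on an open set $\mathcal U$ in a manifold. Suppose that a smooth function $\Psi$ satisfies $(\sum_{a\ge1}X_a^2+X_0)\Psi=0$ and attains its minimum over $\mathcal U$ at some point. Then it has the same value at every point which can be reached from there, within $\mathcal U$, by successively following integral curves of $\pm X_1,\dots,\pm X_k$ and $+X_0$.

\begin{proof}[Proof of Theorem \ref{thm:surface}(i)]
Suppose that a web $\bx$ is a local minimum of $E$. Choose a component $G$ of its influence graph which has an edge of positive length. Then $\bx$ is a local minimum of $Q_G$. Let $\gamma_e:[0,1]\to M$ be the shortest geodesic along the edge $e\in G$, and let $\Gamma$ be the connected set which these geodesics cover. On the M\"obius group of $M$ define
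\[
\Psi(\varphi)=\frac12\sum_{e\in G}\int_0^1(\varphi^*g)(\dot\gamma_e,\dot\gamma_e)\,ds .
\]
For $\varphi$ in a small neighbourhood $\mathcal U$ of the identity we have
\[
\Psi(\varphi)\ge Q_G(\varphi\bx)\ge Q_G(\bx)=\Psi(\mathrm{id})>0,
\]
and equality in the first place forces every $\varphi\circ\gamma_e$ to be a geodesic of constant speed. Let $X_a$ be the vector field on the group whose flow is $\varphi\mapsto e^{tV_a}\circ\varphi$. By \eqref{eq:mob} and \eqref{eq:same} we have $\sum_{a\ge1}\Lie_{V_a}^2g+\Lie_{V_0}g=0$, and hence $(\sum_{a\ge1}X_a^2+X_0)\Psi=0$. So $\Psi=\Psi(\mathrm{id})$ on the set $\mathcal R\subset\mathcal U$ of points which can be reached from the identity.

Put $f_a=\dv V_a$. Let $\varphi\in\mathcal R$, let $a\ge1$, and let $\alpha=\varphi\circ\gamma_e$ for an edge of positive length. For small $|t|$ we have $e^{tV_a}\circ\varphi\in\mathcal R$. So $\alpha$ is a constant speed geodesic of each of the metrics $(e^{tV_a})^*g=(1+tf_a+O(t^2))g$. Differentiating the geodesic equation at $t=0$ gives
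\[
df_a(\dot\alpha)\,\dot\alpha-\tfrac12|\dot\alpha|^2\,\nabla f_a=0 ,
\]
so $\nabla f_a=0$ along $\alpha$. Thus $f_1,\dots,f_k$ are all critical on $\bigcup_{\varphi\in\mathcal R}\varphi(\Gamma)$. These functions are analytic, have mean zero and do not all vanish, so this union has empty interior. It contains $e^{tV_a}(\Gamma)$ for small $t\ge0$ and $0\le a\le k$. Consequently all of $V_0,\dots,V_k$ are tangent to every edge of positive length.

For $a\ge1$ the function $f_a$ is constant on $\Gamma$, and this constant is zero because $0=X_a\Psi(\mathrm{id})=f_a|_\Gamma\cdot\Psi(\mathrm{id})$. Equation \eqref{eq:mob} reads $\sum_{a\ge1}(V_af_a+f_a^2)+f_0=0$, so $f_0$ vanishes on $\Gamma$ too. Along an edge of positive length we now have $\frac{d}{ds}\langle V_a,\dot\gamma_e\rangle=\frac12f_a|\dot\gamma_e|^2=0$, so each $V_a$ is a constant multiple of $\dot\gamma_e$ there. Conformal fields are holomorphic, and are therefore determined by their values on an arc. This contradicts Proposition \ref{prop:notone}.
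\end{proof}

We turn to part (ii). In the next two propositions $M$ is a sphere which is not M\"obius-stationary. Let $\fg$ be its space of conformal fields and $\fk\subset\fg$ the space of Killing fields. Orthogonality of vector fields refers to $L^2(\mu)$. For a symmetric $2$-tensor $\sigma$, with components $\sigma_{ab}$ in an orthonormal frame $(e_a)$, define
\[
H_\sigma(V)=\int_M\sum_{a,b}\sigma_{ab}\Big(\langle\nabla_{e_a}V,\nabla_{e_b}V\rangle-\langle R(V,e_a)e_b,V\rangle\Big)\,d\mu ,
\]
where $R$ is the curvature tensor, with $\langle R(e_1,e_2)e_2,e_1\rangle$ the Gauss curvature. One should think of $\sigma$ as the stress in a membrane stretched over $M$. The membrane is in equilibrium if $\dv\sigma=0$, and $H_\sigma$ is then the second variation of its energy.

\begin{proposition}\label{prop:stress}
There are smooth symmetric tensors $\sigma$, arbitrarily close to $g$ in the uniform norm, such that $\dv\sigma=0$ and, for some $c=c(\sigma)>0$, $H_\sigma(V)\ge c\|V\|_{H^1}^2$ for all $V\perp\fk$.
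\end{proposition}

\begin{proof}
Let $\fm=\fg\cap\fk^\perp$. The measures $\Lie_V^2\mu$ and $\Lie_V\mu$ with $V\in\fg$ span a finite-dimensional space. In it, the convex hull of $\{\Lie_V^2\mu:V\in\fm,\ \|V\|_{L^2}=1\}$ is compact. It is disjoint from the subspace $\{\Lie_V\mu:V\in\fg\}$, because $M$ is not M\"obius-stationary. Separating the two sets, we find a smooth function $p$ with
\begin{equation}\label{eq:p}
\int p\,\Lie_V\mu=0\quad(V\in\fg),\qquad\int p\,\Lie_V^2\mu>0\quad(0\ne V\in\fm).
\end{equation}

Let $\mathcal SV=\Lie_Vg-(\dv V)g$ be the trace-free part of $\Lie_Vg$. The operator $\dv\mathcal S$ is elliptic and self-adjoint with kernel $\fg$. The first condition in \eqref{eq:p} says that $\nabla p\perp\fg$, so there is a smooth field $Y$ with $\dv\mathcal SY=-\nabla p$. The tensor $\sigma_1=pg+\mathcal SY$ is then divergence-free, with trace $2p$. For any smooth $V$ and any tangent vector $u$,
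\[
\tfrac12(\Lie_V^2g)(u,u)=|\nabla_uV|^2-\langle R(V,u)u,V\rangle+\tfrac12(\Lie_{\nabla_VV}\,g)(u,u).
\]
The last term integrates to zero against $\sigma_1$. Together with \eqref{eq:same} this gives $H_{\sigma_1}(V)=\int p\,\Lie_V^2\mu$ for $V\in\fg$. So $H_{\sigma_1}$ is positive definite on $\fm$.

On a surface the Bochner--Yano formula reads $H_g(V)=\frac12\int|\mathcal SV|^2d\mu$. Hence $H_g$ is non-negative with kernel $\fg$, and by Rellich's theorem it is $H^1$-coercive on $\fg^\perp$. Put $\sigma=g+\eta\sigma_1$. If $V=V'+V''$ with $V'\in\fm$ and $V''\perp\fg$ then, in $H^1$-norms,
\[
H_\sigma(V)\ge c\|V''\|^2+\eta\big(c\|V'\|^2-C\|V'\|\|V''\|-C\|V''\|^2\big).
\]
The right side is positive definite for every sufficiently small $\eta>0$.
\end{proof}

We next replace the membrane by finitely many springs. Consider a function $Q=\sum_e\omega_eq_e$ on a power of $M$, where $e$ runs over the edges of a graph and $q_e=q(x_i,x_j)$ for $e=ij$. Such a function is invariant under isometries of $M$. At a critical point $\bx$, the restrictions of Killing fields to the points $x_i$ therefore lie in the kernel of the Hessian. Call $\bx$ a \emph{rigid minimum} if the Hessian is positive definite on a complement of these restrictions. By working on a slice tangent to the complement, one sees that a rigid minimum is a local minimum. One also sees, by the implicit function theorem, that there is a rigid minimum near $\bx$ after any sufficiently small change of the weights $\omega_e$. This includes adding short edges of small weight.

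\begin{proposition}\label{prop:net}
There is a triangulation of $M$ by arbitrarily small geodesic triangles, with all angles in $[45^\circ,75^\circ]$, and there are positive weights $\omega_e$ on its edges, such that the vertices form a rigid minimum of $\sum_e\omega_eq_e$.
\end{proposition}

\begin{proof}
\emph{The triangulation.} Identify $M$ conformally with the round sphere. Divide each face of an inscribed regular icosahedron into $N^2$ equilateral triangles, project their vertices radially, and join adjacent vertices by shortest $g$-geodesics. Put $\epsilon=1/N$. On a face, the ratio of the singular values of the projection is at least the ratio of inradius to circumradius, which exceeds $\kappa=0.79$. An angle of $60^\circ$ is therefore mapped to an angle between $2\arctan(\kappa/\sqrt3)>48^\circ$ and $2\arctan(1/(\kappa\sqrt3))<73^\circ$. For small $\epsilon$, the geodesic triangles thus have sides comparable to $\epsilon$ and angles in $[45^\circ,75^\circ]$. They are consistently oriented and five or six meet at each vertex, so they go once around each vertex. They therefore define a covering of the sphere, that is, a triangulation.

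\emph{Interpolation.} Let $V=(V_i)$ be tangent vectors at the vertices. On a triangle $T$, define functions $\lambda_i$, one for each vertex, by $\sum\lambda_i(x)\log_xx_i=0$ and $\sum\lambda_i(x)=1$. Put $\tilde V(x)=\sum\lambda_i(x)\,\Pi V_i$, where $\Pi$ is parallel transport to $x$. On an edge, $\tilde V$ depends only on the data at its two ends. So $\tilde V$ is a Lipschitz vector field on $M$. The interpolant of a Killing field converges uniformly to that field as $\epsilon\to0$. Hence $\mathcal V=\{V:\tilde V\perp\fk\}$ is a complement of the Killing fields for small $\epsilon$.

Use normal coordinates centred at a vertex of $T$. In these coordinates, let $u_e$ be the difference between the ends of the edge $e$, and let $A_T$ be the derivative of the affine function which takes the values $V_i$ at the three vertices. Write $|V|_T$ for the largest of the three norms $|V_i|$. After magnification by $1/\epsilon$, the metric differs from the Euclidean one by $O(\epsilon^2)$ in every $C^j$-norm on bounded sets. Geodesics and parallel transport depend smoothly on the metric, so $\tilde V$ differs from the affine function by $O(\epsilon^2|V|_T)$, and
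\begin{equation}\label{eq:first}
\nabla\tilde V=A_T+O(\epsilon|V|_T)\ \text{ on }T,\qquad dq_e(V)=\langle A_Tu_e,u_e\rangle+O(\epsilon^3|V|_T).
\end{equation}
For an edge $e=ij$ put $a=V_i$, $b=\Pi V_j$ and $R_e=R(\cdot,u_e)u_e$. Then $b-a=\pm A_Tu_e+O(\epsilon^2|V|_T)$, and the second variation formula gives
\[
\Hess q_e(V)=|b-a|^2-\tfrac13\big(\langle R_ea,a\rangle+\langle R_ea,b\rangle+\langle R_eb,b\rangle\big)+O(\epsilon^3|V|_T^2).
\]
Therefore, with $R$ and $\tilde V$ evaluated at any point of $T$,
\begin{equation}\label{eq:second}
\Hess q_e(V)=|A_Tu_e|^2-\langle R(\tilde V,u_e)u_e,\tilde V\rangle+O\big(\epsilon^3(|A_T|^2+|V|_T^2)\big).
\end{equation}

\emph{Approximate weights.} Take $\sigma$ from Proposition \ref{prop:stress}. The three tensors $u_e\otimes u_e/\epsilon^2$ form a uniformly well-conditioned basis of the symmetric $2\times2$ matrices. Define $\omega_e^T$ by
\[
\sum_{e\subset T}\omega_e^T\,u_e\otimes u_e=\int_T\sigma\,d\mu ,
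\]
the integral being taken componentwise. In the flat case with $\sigma=g$, the number $\omega_e^T$ is half the cotangent of the angle opposite $e$, as in \cite{PP}. Our angles are uniformly acute. So we can fix $\sigma$ so close to $g$ that $c\le\omega_e^T\le C$ for all small $\epsilon$. Constants may depend on $\sigma$ from now on. Let $\omega_e^0$ be the sum of $\omega_e^T$ over the two triangles at $e$, and let $Q^0=\sum_e\omega_e^0q_e$. By \eqref{eq:first}, and since $\dv\sigma=0$,
\begin{equation}\label{eq:residual}
dQ^0(V)=\int_M\langle\sigma,\nabla\tilde V\rangle\,d\mu+O\Big(\epsilon^3\sum_i|V_i|\Big)=O\Big(\epsilon^3\sum_i|V_i|\Big).
\end{equation}

\emph{Exact weights.} Every Lipschitz field $X\perp\fk$ satisfies the Korn--Poincar\'e inequality
\[
\|X\|_{L^1}\le C\|\Lie_Xg\|_{L^1}.
\]
Indeed, let $Z$ be $X/|X|$ (zero where $X=0$) minus its projection onto $\fk$. The operator $Y\mapsto\dv\Lie_Yg$ is elliptic and self-adjoint with kernel $\fk$. So $\dv\Lie_Yg=Z$ has a solution with $\|Y\|_{C^1}\le C\|Y\|_{W^{2,3}}\le C$, and $\|X\|_{L^1}=\int\langle Z,X\rangle\,d\mu=-\frac12\int\langle\Lie_Yg,\Lie_Xg\rangle\,d\mu$.

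The three numbers $\langle A_Tu_e,u_e\rangle/\epsilon^2$ control the symmetric part of $A_T$. For $V\in\mathcal V$, the inequality and \eqref{eq:first} thus give
\[
\epsilon^2\sum_i|V_i|\le C\|\tilde V\|_{L^1}\le C\sum_e|dq_e(V)|+C\epsilon^3\sum_i|V_i| .
\]
For small $\epsilon$ the last term can be absorbed on the left, and \eqref{eq:residual} becomes
\[
|dQ^0(V)|\le C\epsilon\sum_e|dq_e(V)| .
\]
Adding a Killing field to $V$ changes neither side, so this holds for all $V$. By the Hahn--Banach theorem, $dQ^0=\sum_e\beta_e\,dq_e$ at our configuration, for some numbers $|\beta_e|\le C\epsilon$. The weights $\omega_e=\omega_e^0-\beta_e$ are positive for small $\epsilon$, and the vertices form a critical point of $Q=\sum_e\omega_eq_e$. Finally, \eqref{eq:first} and \eqref{eq:second} give
\[
\Hess Q(V)=H_\sigma(\tilde V)+O\big(\epsilon\|\tilde V\|_{H^1}^2\big).
\]
By Proposition \ref{prop:stress}, this is positive definite on $\mathcal V$ for small $\epsilon$.
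\end{proof}

In the HK-model one is free to choose neither the graph nor the weights of its edges. The last step is to imitate each spring by a chain of clusters.

\begin{proof}[Proof of Theorem \ref{thm:surface}(ii)]
It suffices to find, for every small $r$, a local minimum $\bx$ of $Q_{G_{\bx}}$ in which some edge has positive length and no pair is at distance exactly $r$. The influence graph is then constant near $\bx$, so $\bx$ is a local minimum of $E$. By Proposition \ref{prop:conv} it is a stable web, and nearby trajectories converge to nearby frozen configurations, which are webs.

Suppose first that $M$ is not a sphere. Following \cite{Ma}, take a shortest non-contractible closed geodesic, of length $L$. The distance between two of its points is attained along it, since a short cut would produce a shorter non-contractible loop. Place $n$ agents on it with equal spacing $L/n\in(r/2,r)$. The influence graph is a cycle, and no distance equals $r$. Every nearby closed polygon is non-contractible and so has length at least $L$. By the Cauchy--Schwarz inequality, our configuration is a local minimum.

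Now let $M$ be a sphere which is not M\"obius-stationary, and fix a triangulation and weights as in Proposition \ref{prop:net}, with edges shorter than the injectivity radius. Divide each edge $e$ into an even number $k_e$ of equal parts, of length $(\frac34+o(1))r$ as $r\to0$, and give each part the weight $k_e\omega_e$. For given positions of the ends of $e$, the energy of this chain has a non-degenerate minimum at the equal subdivision of the geodesic, with value $\omega_eq_e$. So the points of the subdivided graph form a rigid minimum of its energy $Q^{\mathrm{sub}}$.

We determine the influence graph of these points for small $r$. On one edge, only consecutive points are within distance $r$. Points on different edges can be within distance $r$ only if they are a bounded number of steps from a common vertex. If the edges meet at an angle $\alpha$, and the points are $a,b\ge1$ steps from the vertex, then their distance is
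\[
\big(\tfrac34+o(1)\big)\,r\,\sqrt{(a-b)^2+2ab(1-\cos\alpha)} .
\]
If $a=b=1$ and the two edges belong to one triangle, then $\alpha\le75^\circ$ and the distance is less than $0.92r$. In every other case, either $\alpha\ge90^\circ$, or $ab\ge2$ and $\alpha\ge45^\circ$. The expression under the root is then at least $2$, and the distance exceeds $1.05r$. So no distance equals $r$, and the influence graph is the subdivided graph together with some extra edges, each joining two points one step from a vertex.

Fix $r$ and let $\Lambda$ be large. Along each edge $e$, give the even-numbered points, which include both ends, the mass $\Lambda$, and the odd-numbered points the mass $k_e\omega_e/\Lambda$. Denote these masses by $w_i$. Each extra edge joins two odd-numbered points. Summing over the edges of the influence graph, we therefore have
\begin{equation}\label{eq:masses}
\sum_{ij}w_iw_j\,q(x_i,x_j)=Q^{\mathrm{sub}}+\Lambda^{-2}Q^{\mathrm{extra}},
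\end{equation}
where $Q^{\mathrm{extra}}$ does not depend on $\Lambda$. For large $\Lambda$ this function has a rigid minimum so close to our points that the influence graph is unchanged and still no distance equals $r$. The same is true after the masses have been replaced by nearby rational numbers. Multiplying them by a common denominator, we may assume that they are integers.

Place $w_i$ agents at the $i$-th point of this minimum, and let $G$ be the influence graph of the resulting configuration. It is a critical point of $Q_G$. Split each tangent vector into a part which is constant on every cluster and a part which sums to zero on every cluster. By symmetry, the two subspaces are orthogonal for $\Hess Q_G$. On the first, $\Hess Q_G$ is the Hessian of the left side of \eqref{eq:masses}. On the second it is a sum over agents, in which an agent at $x_i$ with displacement $Z$ contributes
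\[
w_i|Z|^2+\sum_{j\sim i}w_j\Hess\big(q(\cdot,x_j)\big)(Z).
\]
This is positive for $Z\ne0$ when $r$ is less than the convexity radius. So we have a rigid minimum of $Q_G$, as required.
\end{proof}

\begin{rem}\label{rem:highdim}
The fragility of the round sphere is special to dimension two. If $V_0,\dots,V_d$ are the gradients of the coordinate functions on $\Sp^d$, then $\sum_a\Lie_{V_a}^2g=(4-2d)g$. For $d\ge3$ this sum remains negative definite when $g$ is replaced by any $C^2$-close analytic metric. Define $\Psi$ as in the proof of part (i). Its second derivative is then negative along one of the flows $e^{tV_a}$, so no web is a local minimum of $E$. For small $r$, no web is stable.
\end{rem}

\section{Spheres which are M\"obius-stationary}\label{sect:examples}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
(a) Identify $M$ conformally with the round sphere. The metric is then determined by $\mu$, and the operator in \eqref{eq:mob} is determined by $\sum_{a\ge1}V_a\otimes V_a\in\mathrm{Sym}^2\fg$ and $V_0\in\fg$, that is, by $21+6$ numbers. We show that any other smooth solution $h\mu$ of the same equation has $h$ constant. Equation \eqref{eq:mob} says that $J=V_0+\sum_{a\ge1}(\dv V_a)V_a$ is divergence-free, and the equation for $h\mu$ becomes
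\[
\sum_{a\ge1}\dv\big((V_ah)V_a\big)+Jh=0 .
\]
Multiplying by $h$ and integrating gives $V_ah=0$ for $a\ge1$, and then also $V_0h=0$. If $dh\ne0$ on an open set, then all the $V_a$ are collinear there. The quotient of two non-zero ones is a meromorphic function which is real on an open set, hence a real constant. This contradicts Proposition \ref{prop:notone}.

(b) For $\ell=0$, use the three gradient fields of Remark \ref{rem:highdim} and no first-order term. For $\ell\ne0$, let $V_1,V_2,V_3$ generate the rotations about the coordinate axes. They preserve the round measure $\mu_0$, but do not all preserve $\mu=e^\ell\mu_0$, and $\sum V_a^2$ is the round Laplacian. With round gradient and divergence, we get
\[
\sum_{a=1}^3\Lie_{V_a}^2\mu=\dv(e^\ell\nabla\ell)\,\mu_0=\Lie_{\nabla\ell}\,\mu .
\]
So \eqref{eq:mob} holds with the conformal field $V_0=-\nabla\ell$.

(c) In Mercator coordinates a sphere of revolution has the metric $m(s)(ds^2+d\theta^2)$. With $w=s+i\theta$, the conformal fields are those with flow $\dot w=v(w)=\alpha e^w+\beta+\gamma e^{-w}$, where $\alpha,\beta,\gamma\in\mathbb C$. On a function $\psi(s)$ such a field acts by
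\[
V\psi=(\operatorname{Re}v)\,\psi',\qquad V^2\psi=(\operatorname{Re}v)^2\,\psi''+\operatorname{Re}(vv')\,\psi' .
\]
The means over $\theta$ of $\operatorname{Re}v$, $(\operatorname{Re}v)^2$ and $vv'$ are $\operatorname{Re}\beta$, $(\operatorname{Re}\beta)^2+\frac12|\alpha e^s+\bar\gamma e^{-s}|^2$ and $0$ respectively. Suppose that \eqref{eq:mob} holds. Testing it against compactly supported functions $\psi(s)$ gives
\[
(Am)''+b\,m'=0 ,
\]
where $b$ is a constant and $A(s)$ is a linear combination of $e^{2s}$, $1$ and $e^{-2s}$. The function $A$ is not identically zero, since otherwise $V_1,\dots,V_k$ would all be multiples of the Killing field $\partial_\theta$. The metric is smooth at the poles, so $(Am)'$ and $m$ tend to zero as $s\to-\infty$. Hence $(Am)'+bm=0$, and $P=-m'/(2m)$ is a rational function of $\zeta=e^{2s}$.

On an ellipsoid of revolution, $P$ is the sine of the geodetic latitude, so it is not constant. Let $\chi<1$ be one minus the square of the ratio of the polar to the equatorial radius. The classical formula for the Mercator coordinate is $ds/dP=(1-\chi)/\big((1-P^2)(1-\chi P^2)\big)$, that is,
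\[
2(1-\chi)\,\zeta\,\frac{dP}{d\zeta}=(1-P^2)(1-\chi P^2).
\]
The function $P$ has a pole somewhere on the Riemann sphere, of order $j\ge1$ say. There the left side has a pole of order at most $j+1$. If $\chi\ne0$, the right side has a pole of order $4j$. So $\chi=0$, and the ellipsoid is round.
\end{proof}

\section{Open Problems}\label{sect:open}

We do not know whether Theorem \ref{thm:sphere} really has exceptional radii. Nor do we know whether it extends to all M\"obius-stationary spheres for small $r$. Our proof of Proposition \ref{prop:jac} depends on the curvature being constant, and the maximum principle does not show that every web is a saddle of the strict kind found in Proposition \ref{prop:saddle}.

The webs of Section \ref{sect:surface} use very many agents. It would be interesting to know how the least possible number grows as an ellipsoid of revolution becomes round, and whether any ellipsoid with three distinct axes is M\"obius-stationary. Finally, Remark \ref{rem:highdim} shows that in dimension three and higher the metrics without stable webs no longer form a finite-dimensional family. Can they be characterised by an inequality of the form $\sum_{a\ge1}\Lie_{V_a}^2g+\Lie_{V_0}g\le0$, with arbitrary vector fields in place of conformal ones?

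\end{document}
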